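\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\Surj}{\mathrm{Surjhom}}
\newcommand{\Cond}{\mathrm{Condens}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\chom}{\sharp\mathsf{HOM}}
\newcommand{\cshom}{\sharp\mathsf{SURJHOM}}
\newcommand{\ccond}{\sharp\mathsf{CONDENS}}
\newcommand{\fp}{\mathsf{FP}}
\newcommand{\sharpp}{\sharp\mathsf{P}}
\newcommand{\tred}{\leq_T^p}

\begin{document}

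\title{Largest template first:\\
Separating a linear combination of homomorphism counts\\ with one signed sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
A number of counting problems amount to evaluating a linear combination
of homomorphism counts, each taken from the input to a fixed finite
relational structure, or \emph{template}. Counting the colorings of a graph
that use all of $k$ available colors is one example. Chen (2017) proved that,
when the templates are pairwise non-isomorphic, the coefficients are non-zero
rationals, and all finite structures over the signature are allowed as inputs,
evaluating the combination is polynomial-time Turing equivalent to evaluating
all of its terms. His proof uses Lov\'asz's isomorphism theorem and
interpolation. A shorter proof, given for graphs by Dell (2017), uses the
invertibility of a matrix of homomorphism counts.

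This article gives a proof that needs none of these tools. Take a largest
template. For each permutation of its elements, collapse the cycles of the
permutation, place the result next to the input, and evaluate the combination.
When the values are added with the signs of the permutations, every term
cancels except that of the chosen template. One subtracts this term and
repeats.

As Chen does, we then apply the counting dichotomy of Bulatov and of Dyer and
Richerby to obtain dichotomies for counting surjective homomorphisms and for
counting condensations. The templates that decide tractability are listed
explicitly. The signed sum is a form of the classical expansion of injective
homomorphism counts, which goes back to Lov\'asz; our contribution is to
observe that it carries out the reduction on its own.
\end{quote}
\end{abstract}

\section{Preliminaries}

\subsection{Structures and maps between them}

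Fix a finite signature $\sigma$, that is, a finite set of relation symbols,
each with an arity. A \emph{structure} $\relb$ has a finite, possibly empty,
universe $B$, and for each $R \in \sigma$ a relation $R^{\relb}$ on $B$ of
the appropriate arity. Its \emph{total size} is
$\|\relb\| = |B| + \sum_{R \in \sigma} |R^{\relb}|$.
An \emph{induced substructure} of $\relb$ is formed by keeping a subset of
$B$ and all tuples over that subset. An element of $\relb$ is
\emph{isolated} if it occurs in no tuple of $\relb$.

Maps act on tuples entry by entry. A map $h: A \to B$ is a
\emph{homomorphism} from $\rela$ to $\relb$ when
$h(R^{\rela}) \subseteq R^{\relb}$ for all $R \in \sigma$.
It is \emph{surjective} when $h(A) = B$.
In the terminology of~\cite{Chen17}, it is a \emph{condensation} when
$h(A) = B$ and $h(R^{\rela}) = R^{\relb}$ for all $R \in \sigma$.
The numbers of homomorphisms, injective homomorphisms, surjective
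homomorphisms, and condensations from $\rela$ to $\relb$ are written
$\Hom(\rela,\relb)$, $\Inj(\rela,\relb)$, $\Surj(\rela,\relb)$, and
$\Cond(\rela,\relb)$.

A homomorphism from a disjoint union $\rela + \rela'$ is chosen independently
on the two parts, so
\begin{equation}
\label{eq:union}
\Hom(\rela + \rela', \relb) = \Hom(\rela,\relb) \cdot \Hom(\rela',\relb).
\end{equation}

Let $\Sym(B)$ be the set of all permutations of the set $B$.
For $\pi \in \Sym(B)$, the structure $\relb/\pi$ is obtained from $\relb$ by
collapsing each cycle of $\pi$ to a point. Formally, its elements are the
cycles of $\pi$, including those of length one, and
$R^{\relb/\pi} = q(R^{\relb})$, where $q$ sends each element to its cycle.

\subsection{Computational problems}

A fixed structure $\relb$, the \emph{template}, gives rise to three problems.
In each, the input is an arbitrary structure $\rela$, presented by listing its
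elements and tuples.
\begin{itemize}
\item $\chom(\relb)$ asks for $\Hom(\rela,\relb)$.
\item $\cshom(\relb)$ asks for $\Surj(\rela,\relb)$.
\item $\ccond(\relb)$ asks for $\Cond(\rela,\relb)$.
\end{itemize}
Polynomial-time Turing reducibility is denoted by $\tred$.

\section{Linear combinations of homomorphism counts}
\label{sec:combinations}

The theorems that we reprove are due to Chen~\cite{Chen17}, whose setting is
dual to that of Curticapean, Dell, and Marx~\cite{CDM17}; both build on
Lov\'asz~\cite{Lovasz67,Lovasz12}. The central one is
Theorem~\ref{thm:main} below, which says that a linear combination of
homomorphism counts is as hard as its terms. The shortest earlier proof known
to us is that of Dell~\cite[Lemma~5]{Dell17}, found independently of Chen's and
stated for graphs. It rests on the invertibility of the matrix of homomorphism
counts on a family closed under homomorphic images
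(\cite[Lemma~4.2]{BCKL13}, \cite[Proposition~5.43]{Lovasz12}).
The graph case is taken further in~\cite{CCD19} and, for counting modulo a
prime, in~\cite{LGCF21}. We keep the idea, common to Chen and Dell, of
querying the disjoint union of the input with fixed structures.
The proofs are compared in Remark~\ref{rem:comparison}.

This section supplies the two linear combinations to which the theorem will be
applied. It is not used before Section~\ref{sec:results}.

Call $\relc$ a \emph{pruning} of $\relb$ if it arises by deleting some tuples
from the relations of $\relb$, and deleting some elements that are isolated
in $\relb$. Deleting nothing is allowed.

\begin{prop}
\label{prop:expansions}
For all structures $\rela$ and $\relb$,
\begin{align}
\Surj(\rela,\relb) &= \sum_{\relc \text{ an induced substructure of } \relb}
 (-1)^{|B|-|C|} \, \Hom(\rela,\relc), \label{eq:surj}\\
\Cond(\rela,\relb) &= \sum_{\relc \text{ a pruning of } \relb}
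 (-1)^{\|\relb\|-\|\relc\|} \, \Hom(\rela,\relc). \label{eq:cond}
\end{align}
When the terms of either sum are collected by the isomorphism type of $\relc$,
every type that occurs receives a non-zero coefficient.
\end{prop}

\begin{proof}
Say that a homomorphism $h$ from $\rela$ to $\relb$ \emph{misses} an element
$b \in B$ if $b \notin h(A)$, and \emph{misses} a pair $(R,t)$ with
$t \in R^{\relb}$ if $t \notin h(R^{\rela})$. Let $U$ be a set of such
elements and pairs. By inclusion-exclusion, the number of homomorphisms that
miss no member of $U$ is $\sum_{T \subseteq U} (-1)^{|T|} N_T$, where $N_T$
counts those that miss every member of $T$.

For~\eqref{eq:surj}, take $U = B$. Then $N_T = \Hom(\rela,\relc)$ for the
substructure $\relc$ induced on $B \setminus T$.

For~\eqref{eq:cond}, let $U$ consist of all the pairs and all the isolated
elements. A homomorphism that misses no pair has every non-isolated element in
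its image, so those that miss no member of $U$ are exactly the condensations.
Each pruning $\relc$ comes from deleting a unique set $T \subseteq U$, and for
this set $N_T = \Hom(\rela,\relc)$ and $|T| = \|\relb\| - \|\relc\|$.

In both sums, isomorphic structures carry the same sign, so nothing cancels.
\end{proof}

\begin{remark}
Equation~\eqref{eq:surj} is standard; see~\cite[Equation~(2)]{Dell17}.
Expansions of the same kind as~\eqref{eq:cond} appear
in~\cite{FGZ19,Chen17,Dell17}, with coefficients defined by recursion or by
inversion. Ruling out cancellation by comparing signs is a device
of~\cite{CDM17}.
\end{remark}

\section{The largest term of a template parameter}

Following~\cite{Chen17}, a \emph{template parameter} is a finite rational
linear combination of functions $\Hom(\cdot,\relb)$. The next theorem says
that such a combination is determined by its values.

\begin{theorem}[{\cite[Theorem 3.1]{Chen17}}]
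\label{thm:independence}
If $\relb_1,\ldots,\relb_n$ are pairwise non-isomorphic, then the functions
$\Hom(\cdot,\relb_1),\ldots,\Hom(\cdot,\relb_n)$ are linearly independent
over $\mathbb{Q}$.
\end{theorem}

Both this theorem and Theorem~\ref{thm:main} are read off from one formula.

\begin{lemma}
\label{lem:extract}
Let $f = \sum_{i=1}^n \beta_i \Hom(\cdot,\relb_i)$, where the $\beta_i$ are
rational, the $\relb_i$ are pairwise non-isomorphic, and $\relb = \relb_1$ has
maximum total size among them. Then, for every structure $\rela$,
\begin{equation}
\label{eq:extract}
\sum_{\pi \in \Sym(B)} \sgn(\pi) \, f(\rela + \relb/\pi)
\;=\; \beta_1 \cdot \Inj(\relb,\relb) \cdot \Hom(\rela,\relb).
\end{equation}
\end{lemma}

Note that $\Inj(\relb,\relb) \geq 1$, because of the identity map.

\begin{proof}
Let $\relc$ be any structure. Composition with the collapsing map identifies
the homomorphisms from $\relb/\pi$ to $\relc$ with the homomorphisms $h$ from
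$\relb$ to $\relc$ that are constant on each cycle of $\pi$, that is, that
satisfy $h \circ \pi = h$. Therefore
\begin{equation}
\label{eq:inj}
\sum_{\pi \in \Sym(B)} \sgn(\pi) \, \Hom(\relb/\pi,\relc)
\;=\; \sum_{h: \relb \to \relc} \;\; \sum_{\pi :\, h \circ \pi = h} \sgn(\pi)
\;=\; \Inj(\relb,\relc).
\end{equation}
Indeed, if $h$ is injective, then only the identity occurs in the inner sum.
Otherwise $h \circ \tau = h$ for some transposition $\tau$, and the terms of
the inner sum cancel in pairs $\{\pi, \tau \circ \pi\}$.

By~\eqref{eq:union} and~\eqref{eq:inj}, the left side of~\eqref{eq:extract}
equals
\[
\sum_{i=1}^n \beta_i \cdot \Inj(\relb,\relb_i) \cdot \Hom(\rela,\relb_i).
\]
An injective homomorphism from $\relb$ to $\relb_i$ injects $B$ into $B_i$ and
each $R^{\relb}$ into $R^{\relb_i}$. Since $\|\relb_i\| \leq \|\relb\|$, all of
these injections must be onto, making the map an isomorphism.
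Hence $\Inj(\relb,\relb_i) = 0$ for all $i > 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independence}]
Suppose that a non-trivial combination $f$ is identically zero. Discard the
terms with coefficient zero, and put a largest remaining structure first.
At $\rela = \relb$, the left side of~\eqref{eq:extract} is zero and the right
side is not.
\end{proof}

\begin{example}
Let $\sigma$ consist of one binary symbol, and suppose that in the lemma $\relb$
is the undirected triangle $\mathbf{K}_3$. Each of the three transpositions
collapses it to an edge with a loop at one end, say $\mathbf{P}$. Each of the
two $3$-cycles collapses it to a single looped vertex $\mathbf{L}$. Whatever
the other terms of $f$ are, the number of $3$-colorings of $\rela$ is thus
\[
\frac{f(\rela + \mathbf{K}_3) - 3 f(\rela + \mathbf{P})
 + 2 f(\rela + \mathbf{L})}{6 \beta_1}.
\]
\end{example}

\begin{remark}
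Equation~\eqref{eq:inj} is not new. Grouping the permutations by their
partitions into cycles turns it into the familiar M\"obius expansion of $\Inj$
in terms of $\Hom$~\cite[Section~5.2.3]{Lovasz12}. Passing from $\Hom$ to
$\Inj$ is also how one proves Lov\'asz's theorem that $\Hom(\cdot,\relb)$
determines $\relb$ up to isomorphism~\cite{Lovasz67}; see~\cite{FM22} for a
version by inclusion-exclusion. Schrijver~\cite{Schrijver09} uses the vanishing
of this sum over quotients to characterize partition functions of spin models,
and signed sums over permutations play that role for vertex models
in~\cite{DGLRS12}. The step taken here is to apply the sum to
$f(\rela + \cdot)$ at a largest template, where exactly one term survives.
\end{remark}

\section{The complexity of a template parameter}

We can now prove the main theorem, under the same hypotheses as
in~\cite{Chen17}.

\begin{theorem}[{\cite[Theorem 4.1]{Chen17}}]
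\label{thm:main}
Fix pairwise non-isomorphic structures $\relb_1,\ldots,\relb_n$ and non-zero
rationals $\beta_1,\ldots,\beta_n$. For all structures $\rela$ and all
$i \in \{1,\ldots,n\}$, put
\[
f(\rela) = \sum_{j=1}^n \beta_j \Hom(\rela,\relb_j)
\qquad\text{and}\qquad
g(i,\rela) = \Hom(\rela,\relb_i).
\]
Then $f \tred g$ and $g \tred f$.
\end{theorem}

\begin{proof}
The definition of $f$ gives $f \tred g$. For the converse, we show by
induction on $n$ that $\Hom(\cdot,\relb_i) \tred f$ for every $i$; for $n = 0$
there is nothing to show. Number the structures so that $\relb_1$ has maximum
total size. As $\relb_1$ is fixed, Lemma~\ref{lem:extract} computes
$\Hom(\rela,\relb_1)$ with a constant number of queries to $f$ and a division
by a non-zero constant. So $\Hom(\cdot,\relb_1) \tred f$, and consequently
$f' = f - \beta_1 \Hom(\cdot,\relb_1)$ satisfies $f' \tred f$. By induction,
$\Hom(\cdot,\relb_i) \tred f' \tred f$ for all $i > 1$.
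\end{proof}

\begin{remark}
\label{rem:comparison}
The whole proof consists of Equation~\eqref{eq:union},
Lemma~\ref{lem:extract}, and the paragraph above; it cites nothing.
Each of the earlier routes first needs a theorem that tells templates apart,
and then an argument that turns this theorem into a reduction.
\begin{itemize}
\item
Chen~\cite{Chen17} starts from Lov\'asz's theorem. He picks an extremal class
of homomorphically equivalent templates, builds inductively a structure whose
homomorphism counts to them are non-zero and distinct, and solves a Vandermonde
system. Only his last step, subtracting and recursing, is retained here.

\item
Dell~\cite{Dell17} enlarges the list of templates to a family closed under
homomorphic images, and solves a linear system indexed by that family. The
invertibility result that he cites is proved by factoring each homomorphism
through its image, collecting the images by isomorphism type, and showing that
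both resulting matrices are triangular with non-zero diagonal
(see~\cite[Lemma~3.3]{CDM17}). The size comparison that ends the proof of
Lemma~\ref{lem:extract} corresponds to the triangularity of one factor.
The enlarged family, the factorization, the other factor, and the inversion are
not needed: the weights of the queries are simply signs, and they are verified
by pairing off permutations.

\item
In the dual setting, Bressan, Lanzinger, and Roth~\cite{BLR23} separate the
terms by an algorithmic version of Dedekind's theorem on the independence of
characters. By~\eqref{eq:union}, this method is also available here, but it
needs Lov\'asz's theorem to guarantee that the characters
$\Hom(\cdot,\relb_i)$ are distinct.
\end{itemize}
In the present development, Lov\'asz's theorem is a by-product: it follows from
the case $n = 2$ of Theorem~\ref{thm:independence}.
\end{remark}

\section{Complexity dichotomies}
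\label{sec:results}

It remains to derive the dichotomies of~\cite{Chen17}. As there, the starting
point is the classification of the problems $\chom(\relb)$. This is the only
external result that we use.

\begin{theorem}[Bulatov~\cite{Bulatov13}; Dyer and Richerby~\cite{DR13}]
\label{thm:bdr}
There is a decidable property of finite structures over finite signatures, the
\emph{$\chom$-tractability condition}, such that $\chom(\relb)$ is in $\fp$
when $\relb$ has the property, and is $\sharpp$-complete under $\tred$ when it
does not.
\end{theorem}

The condition is called \emph{strong balance} in~\cite{DR13}, where its
decidability is proved. A structure with empty universe gives a trivial
problem, and we count it as meeting the condition.

\begin{theorem}[{cf.\ \cite[Theorems 5.3 and 5.4]{Chen17}}]
\label{thm:dichotomies}
The following hold for each structure $\relb$.
\begin{enumerate}
\item If every induced substructure of $\relb$ meets the $\chom$-tractability
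condition, then $\cshom(\relb)$ is in $\fp$. If not, $\cshom(\relb)$ is
$\sharpp$-complete under $\tred$.
\item If every pruning of $\relb$ meets the $\chom$-tractability condition,
then $\ccond(\relb)$ is in $\fp$. If not, $\ccond(\relb)$ is
$\sharpp$-complete under $\tred$.
\end{enumerate}
Given $\relb$, one can decide whether each of these two criteria holds.
\end{theorem}

\begin{proof}
Both problems are in $\sharpp$, since a map from $A$ to $B$ can be guessed and
checked in polynomial time. Collect isomorphic terms in~\eqref{eq:surj}.
By Proposition~\ref{prop:expansions}, the result satisfies the hypotheses of
Theorem~\ref{thm:main}, and its templates are, up to isomorphism, exactly the
induced substructures $\relc$ of $\relb$. So $\cshom(\relb)$ is in $\fp$ if all
of the problems $\chom(\relc)$ are, and each of these problems reduces to
$\cshom(\relb)$. Theorem~\ref{thm:bdr} now yields the first statement.
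The second follows in the same way from~\eqref{eq:cond}. To decide a criterion,
list the finitely many induced substructures or prunings, and test each one.
\end{proof}

Chen formulates his criteria in terms of the templates that receive a non-zero
coefficient when $\Surj(\cdot,\relb)$ or $\Cond(\cdot,\relb)$ is expanded by a
recursive algorithm. The expansion is unique by
Theorem~\ref{thm:independence}, so by Proposition~\ref{prop:expansions} his
criteria coincide with those above.

Every structure is both an induced substructure and a pruning of itself.
The reductions in the last proof therefore include the following.

\begin{corollary}[{\cite[Corollaries 5.5 and 5.6]{Chen17}}]
Every structure $\relb$ satisfies $\chom(\relb) \tred \cshom(\relb)$ and
$\chom(\relb) \tred \ccond(\relb)$.
\end{corollary}

For undirected graph templates, Focke, Goldberg, and \v{Z}ivn\'y~\cite{FGZ19}
classified the counting of surjective homomorphisms and of compactions (a variant
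of condensations), with hardness holding even for loop-free inputs. Collapsing a
cycle of a permutation may create a loop. Thus our argument, like those
of~\cite{Chen17,Dell17}, does not give that refinement.

\end{document}
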